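\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\Top}{top}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\pr}[1]{\mathbb P\left[#1\right]}
\newcommand{\oY}{\overline Y}
\newcommand{\uY}{\underline Y}
\newcommand{\oZ}{\overline Z}
\newcommand{\maG}{\mathcal G}

\title{Coupling in the multi-server queue with impatience:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a First Come, First Served queue with $S$ servers, impatient customers and an integrable, stationary ergodic input. Moyal bounded its workload by two monotone recursions. He proved that if the stationary upper bound meets a draining condition with positive probability, then there is a unique stationary workload vector, and it lies between the two bounds. We give a short proof of this theorem that relies on Birkhoff's ergodic theorem alone. The workload and its two bounds obey a single formula: each lists the $S$ largest residual times in an infinite-server queue.
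\end{abstract}

\section{Introduction}

When the input of a queue is stationary and ergodic, a steady state is a solution of a pathwise equation $W\circ\theta=\varphi(W)$, where $\theta$ shifts the input by one customer and the random map $\varphi$ describes the dynamics. If $\varphi$ is monotone and continuous, the backward scheme of Loynes \cite{Loynes} applies. Otherwise one usually turns to the renovating events of Borovkov and Foss \cite{Bor,BF}. Both methods are presented in \cite{BB}.

\medskip

Queues with impatient customers are of the second kind, since a larger workload may cause a customer to leave unserved and so lead to a smaller workload later. They were studied under independence assumptions in \cite{BH,BBH}. For stationary ergodic input, Moyal constructed the steady state under a sufficient condition, first for one server \cite{Moy08} and then for $S$ servers \cite{Moy17}. Our subject is the main result of the latter paper, \cite[Theorem 1]{Moy17}, restated as Theorem~\ref{thm:main} below.

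The only proof of it that we know is the original one. It bounds $\varphi$ by two monotone maps, whose stationary solutions are taken from \cite{Moy15}. It obtains existence and uniqueness from general renovation theorems. To place a stationary workload between the bounds, which is also needed for uniqueness, it runs two inductions over the coordinates, with an ergodicity argument at each step.

\medskip

The present proof replaces the comparison of maps by an identity. At each arrival, add the \emph{sojourn time} of the new customer to the list of the $S$ workloads, and delete the smallest entry. This is the correct update whether she is served or lost. Hence a stationary workload vector lists the $S$ largest residual sojourn times of the past customers. The two bounds are the same list, with each sojourn time replaced by a lower or an upper estimate. Although $\varphi$ is not monotone in the state, this list is monotone in the sojourn times.

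Several ingredients are not new. The two estimates of the sojourn time, and Proposition~\ref{prop:R} for $S=1$, are in \cite{Moy08}. Krivulin \cite{Kri} describes the multi-server queue without impatience through ordered completion times. The stationary infinite-server queue is classical, and Blanchet and Dong \cite{BD} use it to detect coalescence in loss systems. The coupling event and its role are from \cite{Moy17}. Our last step is an elementary instance, proved in full, of the idea behind renovation \cite{Bor} and coupling from the past \cite{PW}.

What we add is the identity of Lemma~\ref{lem:identity} and its use on a stationary solution. It simplifies the proof in three ways:
\begin{itemize}
\item both bounding equations are solved by one formula, which also shows that their solutions are unique without the extra conditions of \cite[Propositions 1 and 2]{Moy17};
\item the two inductions over the coordinates give way to a termwise comparison in that formula;
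\item coupling follows by counting positive terms, and no renovation theorem is invoked.
\end{itemize}

\section{Preliminary}

\subsection{Notation}

Fix an integer $S\ge1$ and let $E=\{u\in\R_+^S:\ u(1)\le\dots\le u(S)\}$. We write $u\prec u'$ if $u(j)\le u'(j)$ for all $j$. The symbols $\wedge$, $\vee$ and $x^+$ stand for minimum, maximum and positive part. A vector is identified with the family of its coordinates, a scalar is added to a family term by term, and a comma concatenates families.

Let $F$ be a family of real numbers with finitely many positive terms. We denote by $\Top(F)\in E$ the list of its $S$ largest positive terms, counted with multiplicity and completed by zeros if there are fewer than $S$. Thus $\Top(F)$ ignores non-positive terms, and it is $\prec$-non-decreasing in the terms of $F$. Moreover
\begin{equation}\label{eq:top}
\Top\bigl(\Top(F)-t,\;c\bigr)=\Top(F-t,\;c),\qquad t\ge0,\ c\in\R.
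\end{equation}
Indeed, a term dropped from $F$ is either non-positive or no larger than $S$ retained terms. This stays true after subtracting $t$, and the added zeros stay non-positive.

\subsection{Stationary framework}

Let $\theta$ be an invertible, measure-preserving and ergodic transformation of a probability space $(\Omega,\mathcal F,\mathbb P)$. For a random variable or random map $X$ and $n\in\Z$, we put $X_n=X\circ\theta^n$. Relations between random variables, and uniqueness, are meant almost surely. Outside one null set, such a relation then holds for all shifts at once.

Birkhoff's theorem for $\theta^{-1}$ states that $n^{-1}(X_{-1}+\dots+X_{-n})\to\mathbb E X$ a.s.\ for integrable $X$. In particular $X_{-n}/n\to0$ a.s., and
\begin{equation}\label{eq:rec}
\text{if }\pr{A}>0,\text{ then for a.e.\ }\omega,\ \ \theta^m\omega\in A\text{ for infinitely many }m<0.
\end{equation}

\section{The $S$-server queue with impatience}

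\subsection{The model}

Let $\tau>0$, $\sigma\ge0$ and $D\ge0$ be integrable random variables on $\Omega$. No independence is assumed. Customer $n\in\Z$ arrives at time $T_n$, where $T_0=0$ and $T_{n+1}=T_n+\tau_n$. She has service time $\sigma_n$ and patience $D_n$. The $S$ servers take the customers in order of arrival. Customer $n$ is served to completion if her service can begin by time $T_n+D_n$. Otherwise she leaves at that time and is lost.

\subsection{Workload vector}

The state seen by an arrival is the vector $u\in E$ of the workloads of the servers, counting only customers who will be served. The wait offered to the new customer is $u(1)$. As in \cite[Section 3.2]{Moy17}, the state seen by the next arrival is
\[
\varphi(u)=\text{the non-decreasing rearrangement of }
\bigl[u+\sigma\mathbf 1_{\{u(1)\le D\}}\mathbf e_1-\tau\bigr]^+,
\]
where $\mathbf e_1=(1,0,\dots,0)$. For a fixed $\omega$, a \emph{trajectory} is a sequence $(u_n)_{n\ge m}$ in $E$ with $u_{n+1}=\varphi_n(u_n)$. A stationary workload is an $E$-valued random variable $W$ such that
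\begin{equation}\label{eq:W}
W\circ\theta=\varphi(W).
\end{equation}
Its loss probability is $\mathbb P_l=\pr{W(1)>D}$.

\section{Stability results}

\subsection{The bounding recursions}

For $c\ge0$ and $u\in E$, set
\[
\psi(u,c)=\Top(u-\tau,\;c-\tau).
\]
This random map inserts $c$ into $u$, deletes the smallest of the $S+1$ entries, and lets a time $\tau$ elapse. In coordinates, with $u(S+1)=\infty$,
\[
\psi(u,c)(j)=\bigl[\bigl((u(j)\vee c)\wedge u(j+1)\bigr)-\tau\bigr]^+,\qquad 1\le j\le S.
\]
So the maps $\underline\varphi$ and $\overline\varphi$ of \cite{Moy17} are $\psi(\cdot,\sigma\wedge D)$ and $\psi(\cdot,\sigma+D)$, and the two bounding equations of that paper read
\begin{equation}\label{eq:Y}
\uY\circ\theta=\psi(\uY,\sigma\wedge D),\qquad\qquad \oY\circ\theta=\psi(\oY,\sigma+D).
\end{equation}

\begin{proposition}\label{prop:R}
For every integrable random variable $V\ge0$, the equation $X\circ\theta=\psi(X,V)$ has exactly one $E$-valued solution, namely
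\[
R[V]=\Top\bigl((V_k+T_k)_{k<0}\bigr).
\]
\end{proposition}

The vector $R[V]$ lists the $S$ largest residual times found by customer $0$ in an infinite-server queue with service times $V_k$. In particular, the equations \eqref{eq:Y} have the unique solutions
\[
\uY=R[\sigma\wedge D],\qquad\qquad \oY=R[\sigma+D].
\]
We also define the vector $\oZ$ by
\[
\oZ(j)=\Bigl[\,\sup_{k<j-S}\,(\sigma_k+D_k+T_k)\Bigr]^+,\qquad 1\le j\le S.
\]
Its coordinate $\oZ(j)$ is written $\oZ_{S+1-j}$ in \cite{Moy17}.

\subsection{Main results}

Consider the event
\[
\maG=\bigl\{\oY(j)\le T_{j-1}\text{ for }1\le j\le S\bigr\}
=\bigl\{\oY(1)=0\bigr\}\cap\bigcap_{j=2}^S\Bigl\{\oY(j)\le\sum_{i=0}^{j-2}\tau\circ\theta^i\Bigr\}.
\]

\begin{theorem}[Moyal \cite{Moy17}]\label{thm:main}
If $\pr{\maG}>0$, then \eqref{eq:W} has a unique solution $W$. It satisfies
\begin{equation}\label{eq:bounds}
\uY\prec W\prec\oY\prec\oZ\quad\text{a.s.},
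\end{equation}
and therefore
\begin{equation}\label{eq:loss}
\pr{\uY(1)>D}\le\mathbb P_l\le\pr{\oY(1)>D}\le\pr{\oZ(1)>D}.
\end{equation}
\end{theorem}

In \cite{Moy17}, the hypothesis is made for some solution $\oY$, and the bounds are asserted for all solutions $\uY$ and $\oY$ of \eqref{eq:Y}. These solutions are unique, so that statement is covered in full.

\begin{corollary}[{\cite[Corollary 1]{Moy17}}]
If $\pr{\oZ(S)=0}>0$, then the conclusions of Theorem~\ref{thm:main} hold.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:R}, $\oY(S)=\oZ(S)$. Hence $\{\oZ(S)=0\}=\{\oY=\mathbf 0\}\subset\maG$.
\end{proof}

\section{Proofs}

The sojourn time of customer $0$, if she finds the state $u$, is
\[
v(u)=\begin{cases}u(1)+\sigma&\text{if }u(1)\le D,\\ D&\text{if }u(1)>D.\end{cases}
\]

\begin{lemma}\label{lem:identity}
For all $u\in E$, we have $\varphi(u)=\psi(u,v(u))$ and $\sigma\wedge D\le v(u)\le\sigma+D$.
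\end{lemma}

\begin{proof}
Insert $v(u)$ into $u$ and delete the smallest entry. If $u(1)\le D$, this replaces $u(1)$ by $u(1)+\sigma$, which lies in $[\sigma,\sigma+D]$. If $u(1)>D$, the inserted entry $D$ is the one deleted, and $u$ is unchanged.
\end{proof}

Any recursion driven by $\psi$ can be unrolled. If $u_{k+1}=\psi_k(u_k,c_k)$ for $m\le k<n$, with arbitrary numbers $c_k\ge0$, then applying \eqref{eq:top} once per step gives
\begin{equation}\label{eq:unroll}
u_n=\Top\bigl(u_m+T_m-T_n,\ (c_k+T_k-T_n)_{m\le k<n}\bigr).
\end{equation}
By Lemma~\ref{lem:identity}, this holds for every trajectory, with $c_k=v_k(u_k)$.

\begin{proof}[Proof of Proposition~\ref{prop:R}]
By Birkhoff's theorem, $T_{-n}/n\to-\mathbb E\tau<0$ and $V_{-n}/n\to0$. So only finitely many of the terms $V_k+T_k$, $k<0$, are positive, and $R[V]$ is well defined. Since $T_k\circ\theta=T_{k+1}-\tau$, identity \eqref{eq:top} gives
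\[
R[V]\circ\theta=\Top\bigl((V_k+T_k-\tau)_{k<0},\ V-\tau\bigr)=\psi(R[V],V).
\]
Conversely, let $X$ be a solution. By \eqref{eq:unroll}, for every $m<0$,
\[
X=\Top\bigl(X_m+T_m,\ (V_k+T_k)_{m\le k<0}\bigr).
\]
Take a constant $K$ with $\pr{X(S)\le K}>0$. By \eqref{eq:rec}, a.s.\ $X_m(S)\le K$ for infinitely many $m<0$. For such an $m$ far enough in the past, $X_m(S)+T_m\le0$, and $V_k+T_k\le0$ for all $k<m$. The right-hand side is then $R[V]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Bounds.} Let $W$ be any solution of \eqref{eq:W}, and put $V=v(W)$. By Lemma~\ref{lem:identity}, $\sigma\wedge D\le V\le\sigma+D$ and $W\circ\theta=\psi(W,V)$. Proposition~\ref{prop:R} holds for every integrable $V\ge0$, including this one, so $W=R[V]$. Since $\Top$ is monotone,
\[
\uY=R[\sigma\wedge D]\ \prec\ W=R[V]\ \prec\ R[\sigma+D]=\oY.
\]
The supremum defining $\oZ(j)$ omits only $S-j$ of the terms $\sigma_k+D_k+T_k$, $k<0$. So at most $S-j$ coordinates of $\oY$ exceed $\oZ(j)$, that is, $\oY(j)\le\oZ(j)$. This proves \eqref{eq:bounds} for every solution, and \eqref{eq:loss} follows from the first coordinates.

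\medskip

\emph{Coupling.} Let $\omega\in\maG$, and let $(u_n)_{n\ge0}$ be a trajectory with $u_0\prec\oY$. For $0\le n\le S-1$, formula \eqref{eq:unroll} with $m=0$ has $S+n$ terms. The $n+1$ terms $u_0(1)-T_n,\dots,u_0(n+1)-T_n$ are non-positive, because $\oY(n+1)\le T_n$. So fewer than $S$ terms are positive, whence $u_n(1)=0$ and $c_n=\sigma_n$. For $n=S-1$, all the terms coming from $u_0$ are non-positive. Therefore
\[
u_{S-1}=\Top\bigl((\sigma_k+T_k-T_{S-1})_{0\le k<S-1}\bigr),
\]
which does not depend on $u_0$.

By \eqref{eq:rec}, for almost every $\omega$ there is $p\le-S$ with $\theta^p\omega\in\maG$. Applying the above to $\theta^p\omega$, we find that
\begin{equation}\label{eq:couple}
\text{all trajectories $(u_n)_{n\ge p}$ with $u_p\prec\oY_p$ take the same value at $n=0$.}
\end{equation}

\medskip

\emph{Existence.} Let $(u^m_n)_{n\ge m}$ be the trajectory with $u^m_m=\mathbf 0$. It satisfies $u^m_n\prec\oY_n$ for all $n\ge m$, because $u\prec\oY$ implies
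\[
\varphi(u)=\psi(u,v(u))\prec\psi(\oY,\sigma+D)=\oY\circ\theta.
\]
By \eqref{eq:couple}, $u^m_0$ is the same for all $m\le p$. So the random variable $W=\lim_{m\to-\infty}u^m_0$ exists, and a.s.\ the limit is attained after finitely many steps. Taking $m$ far enough in the past in the identity $u^{m-1}_0\circ\theta=u^m_1=\varphi(u^m_0)$ gives $W\circ\theta=\varphi(W)$.

\medskip

\emph{Uniqueness.} If $W'$ is any solution, then $(W'_n)_{n\ge p}$ is a trajectory, and $W'_p\prec\oY_p$ by \eqref{eq:bounds}. Hence \eqref{eq:couple} gives $W'=u^p_0=W$.
\end{proof}

\end{document}
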